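# The Minimax Regret of Entropy-Minimizing Worker Selection with Arbitrarily Correlated Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform without ground truth can judge a committee of workers by the empirical entropy of its answers. Song and Jin formulated the resulting selection task as a combinatorial bandit in which every worker answers from a fixed distribution of its own. Workers who share a task are correlated, however, and the known guarantees for correlated arms with general nonlinear rewards are exponential in the committee size. We determine the minimax regret of entropy minimization with no statistical assumption on the answers. Suppose that $N$ of $W$ workers are hired for each of $T$ tasks with $p\le W/N$ possible answers. For $N=W^{\nu}$ with $0<\nu<1$, and for every polynomial horizon, the regret against the best committee is $\min\{T,\ \sqrt{WT/N}+pWT/N^2\}$ up to a factor $W^{o(1)}$. The square-root term is the rate of a linear semi-bandit. Thus correlation is essentially free until the excess entropy per task reaches $pW/N^2$, and polynomially many further tasks do not help. The upper bound holds for adversarial answers and adds random probes at many scales to Thompson sampling. The lower bound holds for independent and identically distributed tasks.**

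## I. Introduction

Crowdsourcing platforms must decide whom to hire before they know who is reliable, and they seldom learn the correct answers afterwards. Song and Jin [1] proposed a criterion that needs no labels: hire a committee whose answers have small *empirical entropy*. They modeled the repeated choice of such a committee as a combinatorial multi-armed bandit (C-MAB).

Their work leaves open how well a platform can do under this criterion. Its guarantee is relative to a $1-1/e$ fraction of the optimal reward, which permits a constant loss on every task. Moreover, its model describes each worker by a separate, fixed answer distribution. In practice, answers depend on the truth and the difficulty of the shared task, on common tools and misconceptions, and on copying. The entropy of a committee then depends on the joint behavior of its members.

Existing theory suggests that this problem is hopeless. With dependent arms and a nonlinear reward, a learner may have to try essentially all $\binom WN$ committees [2, 3]. However, those results concern a fixed committee size or exponentially small gaps. They do not say what a platform with a large crowd can achieve in a polynomial number of rounds.

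We answer this question. Up to subpolynomial factors, the optimal excess entropy per task is

$$
\min\left\{1,\ \sqrt{\frac{W}{NT}}+\frac{pW}{N^2}\right\}.
$$

In particular, an inverse-polynomial accuracy $\varepsilon$ requires a budget of about $\sqrt{pW/\varepsilon}$ workers per task. Above that budget, about $W/(N\varepsilon^2)$ rounds suffice, which independent workers already require. Below it, no polynomial number of rounds suffices.

This paper makes three contributions.

- We prove the regret bound $\widetilde O\big(\sqrt{(W/N+p)T}+pWT/N^2\big)$ for arbitrary answer sequences. The benchmark is the exact best committee.
- We introduce multi-scale probing and analyze it through random samples of the best committee. This reduces a loss with $N$-way interactions to logarithmically many linear problems and second-order remainders.
- We prove matching lower bounds. The term $pWT/N^2$ is necessary even for i.i.d. tasks on which every worker is correct with probability at least $1/2$.

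These results are statistical. Our policy is not computationally efficient, and Remark 1 shows that no policy with the same guarantee is, unless $\mathrm{NP}=\mathrm{RP}$.

Section II discusses earlier work, and Section III gives the model and the main theorem. Section IV presents and analyzes the algorithm. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

When the loss of a committee is the average of its members' losses and each of these is observed, the minimax regret has order $\sqrt{WT/N}$ [4]. Nonlinear rewards can be learned when the arms are independent, since the distributions of single arms then determine every reward [5, 6]. For monotone submodular rewards, one can compete with a $1-1/e$ fraction of the optimum without independence [7, 8]. Neither approach applies here. Our arms are dependent, and adding a dissenting worker can lower the negative entropy.

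Two papers on dependent arms are closest to ours. Chen, Han and Wang [2] study a link function applied to the sum of the chosen arms, with only the reward observed. For fixed $N$ and a smooth non-polynomial link, they obtain minimax regret $\Theta_N(\min\{T,\sqrt{W^NT}\})$. Simchowitz, Jamieson and Recht [3] study the maximum of the chosen arms. They hide one dependent set among independent ones and force exhaustive search, even when individual outcomes are observed. Their gap is exponentially small in $N$, and they ask whether moderate gaps are easier. Our lower bound builds on their idea of a hidden high-order dependence. For entropy, we locate the gap at which the problem becomes easy.

Bandit methods for crowdsourcing usually score workers separately, by observed quality [9] or by agreement with a vote [10, 11]. Song and Jin [1] introduced the joint entropy objective and stated a constant bound on its $(1-1/e)$-regret. We keep their objective and feedback, but use none of their estimates.

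Our analysis follows the information-theoretic treatment of Thompson sampling by Russo and Van Roy [12]. It is transferred to adversaries by minimax duality, as in [13]. Information is counted arm by arm in [14], and coarse or chained descriptions of the optimal action appear in [15, 16]. Representing a cluster by a small sample goes back to [17]. Running accurate estimators less often than crude ones is the principle of multilevel Monte Carlo [18].

## III. Preliminaries

### A. System Overview

There are $W$ workers and $p\ge2$ possible answers. A *committee* is a set of $N$ workers, where $2\le N\le W$. Before the process starts, an adversary fixes answer vectors $a^1,\dots,a^T\in[p]^W$. Round $t$ has two steps.

- The platform hires a committee $S_t$, using its past observations and its own randomness.
- It observes $a^t_w$ for every $w\in S_t$, and nothing else.

All workers are available in every round. Logarithms are natural, and $e_y$ is the $y$th unit vector of $\mathbb R^p$.

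### B. Problem Description

**Definition 1.** *The histogram of a committee $S$ on an answer vector $a$, and the entropy of a histogram $q$, are*

$$
q_S(a)=\frac1N\sum_{w\in S}e_{a_w},\qquad H(q)=-\sum_{y=1}^pq_y\log q_y .
$$

The empirical entropy $H(q_S(a))$ lies in $[0,\log N]$. Replacing one member of $S$ changes it by at most $2\log(eN)/N$.

### C. Problem Formulation

**Definition 2.** *The minimax regret is*

$$
R(T)=\min_{\text{policy}}\ \max_{a^1,\dots,a^T}\left[\mathbb E\sum_{t=1}^TH(q_{S_t}(a^t))-\min_S\sum_{t=1}^TH(q_S(a^t))\right].
$$

Our main result follows by combining Theorems 2, 3 and 4 below.

**Theorem 1.** *Fix $\delta>0$ and let $W\to\infty$. Suppose that $W^\delta\le N\le W^{1-\delta}$, $2\le p\le W/N$ and $\log T=o(\log^2W)$. Then*

$$
R(T)=W^{\pm o(1)}\min\left\{T,\ \sqrt{\frac{WT}{N}}+\frac{pW}{N^2}\,T\right\}.
$$

Throughout, $\lambda=N^2/W$ and $L=\log(WT)$. The letters $C$ and $\kappa$ denote positive absolute constants that may change between occurrences. We write $x\lesssim y$ for $x\le CL^Cy$.

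## IV. Algorithm Design and Analysis

The game in Definition 2 is finite. By the minimax theorem, it suffices to bound the expected regret when the answer sequence is drawn from an arbitrary prior known to the platform. We fix such a prior and let $S^*$ be the best committee in hindsight, with ties broken by a fixed rule.

### A. Two Natural Strategies

A uniformly random committee shares about $\lambda$ workers with any fixed committee. The entropy of a sample of that size has bias $O(p/\lambda)$ [19], which explains the second term of Theorem 1. However, a random committee can lose a constant amount per round. Balancing this cost against the estimation error gives a $T^{2/3}$ term.

Thompson sampling instead hires a draw from the posterior of $S^*$. It explores cheaply, but it may never reveal how two promising groups of workers behave together. We therefore replace a few of its workers by random *probes*. Small probes are used often and large probes rarely.

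### B. Multi-Scale Probing Thompson Sampling

Assume that $\lambda\ge12p$ and $T\ge W/N$; the other cases will be trivial. The set of *levels* is $\mathcal M=\{p,2p,4p,\dots,M\}$, where $\lambda/24<M\le\lambda/12$. Put

$$
\gamma=\max\left\{\frac p\lambda,\sqrt{\frac W{NT}}\right\},\qquad k_m=\left\lceil\frac{mW}N\right\rceil,\qquad f_m=\frac{\min\{1,\gamma\lambda/m\}}{|\mathcal M|}.
$$

Then $\gamma\le1$, $|\mathcal M|\le CL$ and $\sum_mf_m\le1$. For every $m\in\mathcal M$,

$$
3k_m\le\frac N2,\qquad \frac1{f_m}\lesssim\min\left\{\frac mp,\frac1\gamma\right\}. \tag{1}
$$

A *level-$m$ probe* consists of three lists of lengths $k_m$, $k_{m/2}$ and $k_m$. All their entries are independent, uniformly random workers.

**Algorithm 1: Multi-Scale Probing Thompson Sampling**

```
1 for t = 1 to T do
2     Draw a committee A from the posterior of S*;
3     Choose level m with probability f_m, and no level otherwise;
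4     if a level m was chosen then
5         Remove 3k_m uniformly random members of A;
6         Add the workers of a fresh level-m probe;
7         Complete the set to N workers by a fixed rule;
8     Hire the resulting committee and update the posterior;
```

A level-$m$ probe changes the entropy by at most $CLm/\lambda$. The expected cost of probing is therefore at most $CL\gamma$ per round.

### C. Performance Analysis

For nonnegative vectors $x$ and $c$, define

$$
\rho(x,c)=\sum_y(\sqrt{x_y}-\sqrt{c_y})^2,\qquad D(x\|c)=\sum_y\Big(x_y\log\frac{x_y}{c_y}-x_y+c_y\Big).
$$

The function $\rho$ is jointly convex, $\sqrt\rho$ is a metric, and $D\ge\rho$. For positive $c$, let

$$
\ell(x,c)=\sum_y(-x_y\log c_y-x_y+c_y).
$$

This function is affine in $x$. For a probability vector $q$, it satisfies $\ell(q,c)=H(q)+D(q\|c)$.

**Lemma 1.** *The following inequalities hold.*

*(a) If $x\in[0,W]^p$ and $c,c'\in[W^{-2},W]^p$, then*

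$$
D(x\|c)\le CL\rho(x,c),\qquad \sum_yx_y\log^2\frac{c_y}{c'_y}\le CL^2\big(\rho(x,c)+\rho(x,c')\big).
$$

*(b) Let $V$ be a sum of at most $W$ independent random vectors in $[0,1/m]^p$, each with at most one nonzero entry. Then $\log\mathbb E\,e^{m\rho(V,\mathbb EV)/2}\le p\log(eW)$.*

*(c) Let $\mathrm{KL}(\mu\|\nu)=I$. Every function $F$ satisfies*

$$
|\mathbb E_\mu F-\mathbb E_\nu F|^2\le2I(\mathbb E_\mu F^2+\mathbb E_\nu F^2).
$$

*(d) If in addition $\log\mathbb E_\nu e^{|F|}\le K$ with $K\ge1$, then*

$$
\mathbb E_\mu|F|\le I+K,\qquad|\mathbb E_\mu F-\mathbb E_\nu F|\le C(K\sqrt I+I).
$$

*Proof.* The proof is in Appendix A. □

*1) Information about samples of the best committee.* Given the answer sequence, let $X_0,X_1,\dots,X_M$ be independent, uniformly random members of $S^*$. Put $Y_m=(X_1,\dots,X_m)$. These variables are used only in the analysis.

Fix a round $t$ and condition on its history, which includes the platform's past random choices. We suppress $t$ and write $a=a^t$ and $q=q_{S^*}(a)$. We may suppose that a probe is drawn for every level, whether or not it is used. Let $O_m$ consist of the three lists of level $m$ and the answers of the listed workers.

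Let $P$ be the conditional law of $S^*$, the samples, $a$ and the lists. Let $Q$ be the law obtained by replacing $a$ with an independent copy. Before probing, the committee drawn in line 2 has expected regret

$$
\mathbb E_QH(q)-\mathbb E_PH(q). \tag{2}
$$

Define the following mutual informations under $P$:

$$
I_m=I(Y_m;O_m),\qquad I_*=I(S^*;O_M),
$$

$$
J_{m,w}=I\big(\mathbb I\{X_0=w\};\,O_m,a_w\mid Y_m\big),\qquad J_m=\sum_wJ_{m,w}.
$$

They depend on the history. The symbol $\mathbb E\sum_t$ sums such quantities over rounds and averages over histories.

**Lemma 2.** *For every $m\in\mathcal M$,*

$$
\mathbb E\sum_tI_m\le\frac{mL}{f_m},\qquad \mathbb E\sum_tI_*\le\frac{NL}{f_M},\qquad \mathbb E\sum_tJ_m\lesssim\frac{W}{Nf_m}.
$$

*Proof.* The platform sees $O_m$ with probability $f_m$, independently of all the variables above. It therefore gains at least $f_mI_m$ information about $Y_m$ in the round. By the chain rule, the total gain is at most the entropy of $Y_m$, which is at most $mL$. The same argument applies to $S^*$, whose entropy is at most $NL$.

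Now fix $w$, and let $x_t=P(w\in S^*)$ in round $t$. With probability at least $f_mx_t/2$, level $m$ is chosen and $w$ is drawn in line 2 and survives line 5. This event is independent of the samples, the answers and the lists. Hence the gain about $\mathbb I\{X_0=w\}$, conditional on $Y_m$, is at least $f_mx_tJ_{m,w}/2$.

Let $h$ be the binary entropy function, and take $x\in[1/T,1]$. At the first round with $x_t\le x$, the event $X_0=w$ has posterior probability at most $x/N$. The expected total gain from that round onward is thus at most $h(x/N)\le CLx/N$. Consequently,

$$
\mathbb E\sum_tJ_{m,w}\,\mathbb I\{x/2<x_t\le x\}\le\frac{CL}{Nf_m}.
$$

There are $O(L)$ dyadic values of $x$ to consider. In rounds with $x_t\le1/T$, we have $J_{m,w}\le h(1/(NT))\le CL/(NT)$. Adding these bounds and summing over $w$ completes the proof. □

Unlike the first bound, the third has no factor $m$ in its numerator. It counts information about just one further member of $S^*$, and this is what produces the linear rate.

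*2) Predicting the histogram.* For $m\in\mathcal M$, put

$$
u^m_w=P(X_0=w\mid Y_m)\le\frac1N,\qquad c_m=\sum_wu^m_we_{a_w}.
$$

Then $c_m=\mathbb E_Q[q\mid Y_m,a]$. A list $U$ of length $k_m$ gives the unbiased estimate

$$
\frac W{k_m}\sum_{w\in U}u_w^me_{a_w} \tag{3}
$$

of $c_m$. Each summand of (3), including its prefactor, lies in $[0,1/m]^p$.

Let $\hat c_m$ be (3) for the first list, with $W^{-2}$ added to every entry. Let $\tilde c_m$ be (3) for the third list. When working at level $m$, we compute $\hat c_{m/2}$ from the second list of that level. This does not change its joint law with $S^*$, the samples and $a$. At the bottom of the chain, let $c_{p/2}=\hat c_{p/2}$ be the uniform distribution on $[p]$.

Thus $\hat c_m$, $\hat c_{m/2}$ and $\tilde c_m$ are functions of $(Y_m,O_m)$. The first two lie in $[W^{-2},W]^p$, and the third lies in $[0,W]^p$.

Call two random vectors $x,x'$ *$m$-close* under a law if

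$$
\log\mathbb E\,e^{\kappa m\rho(x,x')}\le CpL .
$$

This implies $\mathbb E\rho(x,x')\lesssim p/m$. By the triangle and Cauchy–Schwarz inequalities, a bounded number of such relations can be chained, with a change of constants. The same holds if $m$ is replaced by $m/2$ in some of them.

**Lemma 3.** *Under both $P$ and $Q$, the vectors $\hat c_m$ and $\tilde c_m$ are $m$-close to $c_m$. Under $Q$, any two of $q,\ c_m,\ c_{m/2},\ \hat c_m,\ \hat c_{m/2},\ \tilde c_m$ are $m$-close.*

*Proof.* The first claim is Lemma 1(b), applied conditionally on $(Y_m,a)$. Adding $W^{-2}$ to every entry moves a vector by at most $p/W^2$ in $\rho$.

Let $\bar q=m^{-1}\sum_{i=1}^me_{a_{X_i}}$. Lemma 1(b), applied conditionally on $(S^*,a)$, shows that $\bar q$ is $m$-close to $q$. The vector $\bar q$ is a function of $(Y_m,a)$, so conditional Jensen's inequality gives

$$
\mathbb E_Qe^{m\rho(\bar q,c_m)/2}\le\mathbb E_Qe^{m\rho(\bar q,q)/2}.
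$$

Hence $c_m$ is $m$-close to $q$ under $Q$. If $m>p$, the same argument applies to $c_{m/2}$. If $m=p$, use $\rho(q,c_{p/2})\le2$. Chaining proves the second claim. □

Under the true law $P$, the prediction $c_m$ can be poor in a given round. The next lemma shows that such errors are paid for by information.

**Lemma 4.** *Let $V_m=\mathbb E_P\rho(q,c_m)$. For every $m\in\mathcal M\cup\{p/2\}$,*

$$
\mathbb E\sum_tV_m\lesssim\frac{pT}m+\frac W{N\gamma}.
$$

*Proof.* The divergence between the laws of $(Y_m,O_m)$ under $P$ and $Q$ is $I_m$. Apply Lemma 1(d) to $\kappa m\rho(\hat c_m,\hat c_{m/2})$, and then use the first claim of Lemma 3. For $m\in\mathcal M$, this gives

$$
\mathbb E_P\rho(c_m,c_{m/2})\lesssim\frac{p+I_m}m. \tag{4}
$$

At the top level, let $\tilde q$ be the estimate (3) for the third list, with weights $\mathbb I\{w\in S^*\}/N$. By Lemma 1(b), it is $M$-close to $q$ under both laws. It is therefore $M$-close to $\hat c_M$ under $Q$. Both estimates are functions of $(S^*,Y_M,O_M)$, and $I(S^*,Y_M;O_M)=I_*$. The argument for (4) now gives

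$$
\mathbb E_P\rho(q,c_M)\lesssim\frac{p+I_*}M. \tag{5}
$$

The triangle inequality along at most $CL$ levels yields

$$
V_m\lesssim\frac pm+\sum_{m'\in\mathcal M}\frac{I_{m'}}{m'}+\frac{I_*}M .
$$

Sum over $t$, and use Lemma 2, (1) and $N/M\le24W/N$. □

*3) The cost of one level.* Define

$$
\Lambda_m=\mathbb E_Q\ell(q,\hat c_m)-\mathbb E_P\ell(q,\hat c_m).
$$

Since $\ell(q,\hat c_{p/2})=\log p$, we have $\Lambda_{p/2}=0$.

**Lemma 5.** *For every $m\in\mathcal M$,*

$$
|\Lambda_m-\Lambda_{m/2}|\lesssim\sqrt{J_m\Big(V_m+V_{m/2}+\frac pm\Big)}+\frac{p\sqrt{I_m}+I_m}m .
$$

*Proof.* Let $G(y)=\log(\hat c_{m/2,y}/\hat c_{m,y})$. Then

$$
\ell(q,\hat c_m)-\ell(q,\hat c_{m/2})=\langle q-c_m,G\rangle+\big[\ell(c_m,\hat c_m)-\ell(c_m,\hat c_{m/2})\big]. \tag{6}
$$

*The linear term.* The vector $G$ is determined by $Y_m$, $a$ and the lists. Hence $\mathbb E_Q\langle q-c_m,G\rangle=0$. Under $P$, the sample $X_0$ is uniform in $S^*$ given all the other variables. Thus $\mathbb E_P\langle q,G\rangle=\mathbb E_PG(a_{X_0})$, and

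$$
\mathbb E_P\langle q-c_m,G\rangle=\mathbb E_P\sum_wu^m_w\Big(\mathbb E_P[G(a_w)\mid Y_m,X_0=w]-\mathbb E_P[G(a_w)\mid Y_m]\Big).
$$

Given $Y_m$, the value $G(a_w)$ is a function of $(O_m,a_w)$. Let $K_w$ be the divergence of the law of this pair given $(Y_m,X_0=w)$ from its law given $Y_m$. The definition of mutual information gives $\mathbb E_P[u^m_wK_w]\le J_{m,w}$.

Apply Lemma 1(c) to each difference, and then apply Cauchy–Schwarz over $Y_m$ and $w$. We obtain

$$
|\mathbb E_P\langle q-c_m,G\rangle|\le\sqrt{2J_m\,\mathbb E_P\langle q+c_m,G^2\rangle}.
$$

By Lemma 1(a), the triangle inequality and the first claim of Lemma 3,

$$
\mathbb E_P\langle q+c_m,G^2\rangle\lesssim V_m+V_{m/2}+\frac pm.
$$

*The remainder.* The bracket in (6) is affine in $c_m$, and the third list is independent of the first two. Under either law, the bracket therefore has the same expectation as

$$
Z=\ell(\tilde c_m,\hat c_m)-\ell(\tilde c_m,\hat c_{m/2})=D(\tilde c_m\|\hat c_m)-D(\tilde c_m\|\hat c_{m/2}).
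$$

This is a function of $(Y_m,O_m)$. Lemmas 1(a) and 3 give $\log\mathbb E_Qe^{\kappa m|Z|/L}\le CpL$. By Lemma 1(d),

$$
|\mathbb E_PZ-\mathbb E_QZ|\lesssim\frac{p\sqrt{I_m}+I_m}m.
$$

Adding the two bounds proves the lemma. □

**Theorem 2.** *For all $W$, $N$, $p$ and $T$,*

$$
R(T)\lesssim\sqrt{\Big(\frac WN+p\Big)T}+\frac{pW}{N^2}\,T .
$$

*Proof.* If $\lambda<12p$ or $T<W/N$, the bound follows from $R(T)\le T\log N$. Otherwise we run Algorithm 1. Since $\ell(q,c)=H(q)+D(q\|c)$ and $D\ge0$, the regret (2) is at most

$$
\Lambda_M+\mathbb E_PD(q\|\hat c_M)\lesssim\sum_{m\in\mathcal M}|\Lambda_m-\Lambda_{m/2}|+V_M+\frac pM .
$$

By Lemma 4, the last two terms contribute $\lesssim pT/\lambda+W/(N\gamma)$ over all rounds.

For each level, Lemmas 2, 4 and 5 and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E\sum_t|\Lambda_m-\Lambda_{m/2}|&\lesssim\sqrt{\frac W{Nf_m}\Big(\frac{pT}m+\frac W{N\gamma}\Big)}+\frac pm\sqrt{\frac{Tm}{f_m}}+\frac1{f_m}\\
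&\lesssim\sqrt{\frac{WT}N}+\sqrt{pT}+\frac W{N\gamma}.
\end{aligned}
$$

The second line uses both bounds on $1/f_m$ in (1). Summing over levels and adding the cost of probing, the expected regret is

$$
\lesssim\sqrt{\frac{WT}N}+\sqrt{pT}+\frac{pT}\lambda+\frac W{N\gamma}+\gamma T .
$$

Our choice of $\gamma$ gives the stated bound. It holds for every prior, so it holds for $R(T)$. □

**Remark 1.** A policy that meets Theorem 2 in time polynomial in $W$ and $T$ would imply $\mathrm{NP}=\mathrm{RP}$. Consider the NP-complete problem of deciding whether a regular graph with $v$ vertices has a $k$-clique. Represent each vertex by $v^4$ identical workers, and set $N=kv^4$. Each task is a random edge. The workers of its endpoints answer 2, and all others answer 1.

By concavity, some optimal committee consists of $k$ whole vertices. By regularity, each additional edge among these vertices lowers the expected entropy by

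$$
\frac{2h(1/k)-h(2/k)}{\text{number of edges}}\ge\frac1{kv^2}.
$$

For $T=v^{10}$, the regret per round is $o(1/(kv^2))$. Computing the expected entropies of the hired committees thus decides the problem with one-sided error.

## V. Lower Bounds

Both lower bounds use i.i.d. answer vectors, drawn from a distribution that is itself chosen at random. The expected loss of the best committee in hindsight is at most that of the best committee for the distribution. It therefore suffices to compare with the latter.

### A. The Cost of Learning

**Theorem 3.** *If $N$ exceeds an absolute constant and $W\ge64N$, then*

$$
R(T)\ge\frac1{256}\min\left\{T,\sqrt{\frac{WT}N}\right\}.
$$

*This holds even for independent workers with binary answers.*

*Proof.* The proof is a standard change of measure and is given in Appendix B. □

### B. The Cost of Correlation

Let $W$ exceed an absolute constant. Let $d$ be the least even integer with $d\ge4\sqrt{\log(WT)}$, so that $d\ge12$. Assume that $d\le N\le We^{-d}/2$, and put

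$$
g=\left\lfloor\min\Big\{\frac{We^{-d}}{2N},\frac Nd\Big\}\right\rfloor,\qquad b=\left\lfloor\frac N{gd}\right\rfloor,\qquad r=\min\{p-1,b\},\qquad\beta=1-2^{-1/b}.
$$

Then $g,b,r\ge1$ and $\beta\le1/2$.

Divide the workers into $\lfloor W/g\rfloor$ *full groups* of size $g$ and at most one smaller group. On each task, group $j$ receives bits $\xi_{j,1},\dots,\xi_{j,r}$. All its members answer the least $i$ with $\xi_{j,i}=1$, or answer $p$ if there is no such $i$. We call $(\xi_{j,i})_j$ *column $i$*. In the *null model*, all bits are independent Bernoulli$(\beta)$ variables.

Let $\sigma$ be a uniformly random list of $db$ distinct full groups, divided into $d$ blocks of $b$ groups. For a given column, let $\chi_v=1$ if all its bits in block $v$ are zero, and $\chi_v=-1$ otherwise. Under the null model, these are independent fair signs. Put $\chi=\prod_{v=1}^d\chi_v$.

In the *planted model*, the columns are independent, and each has density $1+\chi/2$ relative to its null law. Every worker still answers $p$ with probability $(1-\beta)^r\ge1/2$, so we may regard $p$ as the correct answer.

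Let $F_0(S)$ and $F_\sigma(S)$ be the expected entropies in the two models. Put

$$
F^*=\min_SF_0(S),\qquad\Delta=\frac{rg}{2N}\,16^{-d}.
$$

**Lemma 6.** *For every $\sigma$, some committee $S$ has $F_\sigma(S)\le F^*-\Delta$.*

*Proof.* The value $F_0$ depends only on the numbers $n_j$ of workers taken from the groups. It extends to a symmetric concave function on the polytope $\{0\le n_j\le g,\ \sum_jn_j=N\}$. All vertices of this polytope are permutations of one another. Hence any $\lfloor N/g\rfloor$ full groups, together with the required part of one more, attain $F^*$. Choose such a committee $S$ containing all groups of $\sigma$. It meets at most $d$ other groups.

Switch the columns from null to planted in the order $r,r-1,\dots,1$. Let $gZ_y$ be the number of members of $S$ who answer $y$. Then

$$
H=\log\frac Ng-\frac gN\sum_yZ_y\log Z_y.
$$

Switching column $i$ therefore lowers the expected entropy by

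$$
\frac g{2N}\sum_y\mathbb E[\chi Z_y\log Z_y]. \tag{7}
$$

Here $\chi$ is evaluated on column $i$, and columns $1,\dots,i$ have their null laws.

Write $Z_y=Z_{y,0}+\dots+Z_{y,d}$. For $v\ge1$, the term $Z_{y,v}$ comes from block $v$, and $Z_{y,0}$ comes from the other groups. Given the other columns, these terms depend on disjoint sets of independent bits. Since $d\ge2$, it follows that $\mathbb E\chi=\mathbb E[\chi Z_y]=0$. We now use the identity

$$
z\log z=\int_0^\infty\frac{e^{-sz}-1+z(1-e^{-s})}{s^2}\,ds\qquad(z\ge0).
$$

Both sides vanish at $0$ and $1$ and have second derivative $1/z$. Conditionally on the other columns, the identity gives

$$
\mathbb E[\chi Z_y\log Z_y]=\int_0^\infty\mathbb E\big[e^{-sZ_{y,0}}\big]\prod_{v=1}^d\mathbb E\big[\chi_ve^{-sZ_{y,v}}\big]\,\frac{ds}{s^2}. \tag{8}
$$

If $y\ne i$, then $Z_{y,v}$ is largest when column $i$ vanishes on block $v$. Each of the $d$ factors in the product is then nonpositive. Since $d$ is even, (8) is nonnegative.

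The count $Z_i$ depends only on the null columns $1,\dots,i$. For $y=i$, equation (8) therefore also holds without conditioning. We have $Z_{i,v}=0$ whenever $\chi_v=1$, so

$$
\mathbb E\big[\chi_ve^{-sZ_{i,v}}\big]=\mathbb E\big[1-e^{-sZ_{i,v}}\big]\ge(1-e^{-s})\,\mathbb P(Z_{i,v}\ge1).
$$

With probability $1/2$, some group in block $v$ has bit $i$ equal to one. The first such group has no earlier one with probability $(1-\beta)^{i-1}\ge1/2$. Thus each factor is at least $1/8$ for $s\ge1$, and is nonnegative for all $s$.

Also, $\mathbb P(Z_{i,0}=0)\ge2^{-d}$. Hence (8) is at least $16^{-d}$ for $y=i$. Summing (7) over the $r$ columns proves the lemma. □

**Lemma 7.** *Let $K(S,\sigma)$ be the divergence of the null law of the answers of $S$ from their planted law. For every fixed committee $S$,*

$$
\mathbb E_\sigma K(S,\sigma)\le\eta:=\frac r4\,e^{-d^2}.
$$

*Proof.* Let $\chi_S$ be the null conditional expectation of $\chi$ given the bits of the groups that meet $S$. On those groups, a planted column has density $1+\chi_S/2$. We have $\mathbb E\chi_S=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. Independence of the columns and data processing give $K(S,\sigma)\le r\,\mathbb E\chi_S^2/4$.

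Take the orthogonal Hoeffding decomposition $\chi=\sum_{U\subseteq[db]}\chi^U$ over the positions of $\sigma$. Its squared norms sum to one. Each $\chi_v$ has mean zero, so $\chi^U=0$ unless $U$ meets every block. In particular, every nonzero component has $|U|\ge d$.

The function $\chi_S$ retains exactly those components whose groups all meet $S$. The committee meets at most $N$ groups, and

$$
\frac N{\lfloor W/g\rfloor}\le\frac{2Ng}W\le e^{-d}.
$$

A given nonzero component is therefore retained with probability at most $e^{-d|U|}\le e^{-d^2}$ over $\sigma$. Summing the squared norms proves the lemma. □

**Theorem 4.** *Under the assumptions of this subsection, for every $p\ge2$,*

$$
R(T)\ge e^{-5d}\,T\min\left\{1,\frac{pW}{N^2}\right\}.
$$

*Proof.* We have $r\le N$, $\Delta\ge16^{-d}/(2N)$ and $d^2-d\log256\ge d^2/2\ge8L$. For large $W$, these imply

$$
T\eta\le\frac1{32},\qquad\frac{2\eta\log^2N}{\Delta^2}\le\frac1{16}. \tag{9}
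$$

Fix a policy. Under the null model, its transcript is independent of $\sigma$. By Lemma 7 and the chain rule, the joint laws of $\sigma$ and the transcript in the two models have divergence at most $T\eta$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Fix a round $t$. By Markov's inequality and (9), the event

$$
K(S_t,\sigma)\le\frac{\Delta^2}{2\log^2N}
$$

has null probability at least $15/16$. Its planted probability is thus at least $3/4$. On this event, Pinsker's inequality gives

$$
F_\sigma(S_t)\ge F_0(S_t)-\frac\Delta2\ge F^*-\frac\Delta2.
$$

Together with Lemma 6, this shows that $R(T)\ge\Delta T/4$.

Finally, $b\ge N/(2gd)$ and $g/N\ge\min\{We^{-d}/(4N^2),\,1/(2d)\}$. Therefore

$$
\frac{rg}N\ge\frac{e^{-d}}8\min\left\{1,\frac{pW}{N^2}\right\}.
$$

The theorem follows because $64(16e)^d\le e^{5d}$ for $d\ge12$. □

*Proof of Theorem 1.* Under its assumptions, $L=W^{o(1)}$ and $d=o(\log W)$. Theorems 3 and 4 then apply for large $W$, and $e^{5d}=W^{o(1)}$. The larger of their two bounds gives the lower estimate. Since $p\le W/N$, Theorem 2 and the trivial bound $T\log N$ give the upper estimate. □

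## VI. Conclusion

We have determined, up to subpolynomial factors, the minimax regret of selecting workers by empirical entropy when their answers are arbitrary. Multi-scale probing attains the rate of a linear semi-bandit down to an excess entropy of $pW/N^2$ per task. Hidden dependence among groups of workers prevents any polynomial improvement on that level within polynomially many rounds. It remains open to close the factor $e^{O(\sqrt{\log(WT)})}$ between the bounds, to decide whether the term $\sqrt{pT}$ is needed when $p>W/N$, and to allow the available workers to change over time.

## Appendix A
## Proof of Lemma 1

*(a)* For $0\le z\le W^3$,

$$
z\log z-z+1\le CL(\sqrt z-1)^2,\qquad z\log^2z\le CL^2(\sqrt z-1)^2 .
$$

On $[0,4]$, the ratios of the left sides to $(\sqrt z-1)^2$ extend continuously and are therefore bounded. For $z>4$, use $z\le4(\sqrt z-1)^2$.

Take $z=x_y/c_y$, multiply by $c_y$, and sum over $y$. This proves the first claim and bounds $\sum_yx_y\log^2(x_y/c_y)$. The second claim follows from $\log^2(c_y/c'_y)\le2\log^2(x_y/c_y)+2\log^2(x_y/c'_y)$ for $x_y>0$.

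*(b)* Let $v=\mathbb EV$. Discard the coordinates with $v_y=0$, on which $V$ vanishes. By convexity, each summand $\zeta$ satisfies

$$
e^{m\langle\theta,\zeta\rangle}\le1+m\sum_y\zeta_y(e^{\theta_y}-1)
$$

for every real vector $\theta$. Independence gives

$$
\mathbb Ee^{m\langle\theta,V\rangle}\le\exp\Big(m\sum_yv_y(e^{\theta_y}-1)\Big).
$$

Cover the range of $V$ by at most $W^p$ closed cubes of side $1/m$ in the nonnegative orthant. For a given cube, let $x$ be its point nearest to $v$, and put $\theta_y=\log(x_y/v_y)$. When $V$ lies in the cube, $\langle\theta,V\rangle\ge\langle\theta,x\rangle$. By Markov's inequality, the cube has probability at most

$$
e^{-mD(x\|v)}\le e^{-m\rho(x,v)}.
$$

On the same cube, $\rho(V,v)\le2\rho(x,v)+2p/m$. Each cube thus contributes at most $e^p$ to $\mathbb Ee^{m\rho(V,v)/2}$.

*(c)* Write $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$. Apply Cauchy–Schwarz, and use $\rho(\mu,\nu)\le I$ and $(\sqrt\mu+\sqrt\nu)^2\le2(\mu+\nu)$.

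*(d)* The Donsker–Varadhan inequality states that $\mathbb E_\mu\Phi\le I+\log\mathbb E_\nu e^\Phi$ for every function $\Phi$. Taking $\Phi=|F|$ proves the first claim. Since $\mathbb E_\nu|F|\le K$, it also proves the second claim when $I\ge1$.

The case $I=0$ is trivial, so let $0<I<1$ and put $F'=F/K$. Jensen's inequality gives $\mathbb E_\nu e^{|F'|}\le e$. From $e^z\le1+z+z^2e^{|z|}$, we obtain

$$
\log\mathbb E_\nu e^{\theta F'}\le\theta\,\mathbb E_\nu F'+C\theta^2\qquad(|\theta|\le1/2).
$$

Now take $\Phi=\theta F'$ with $\theta=\pm\sqrt I/2$. □

## Appendix B
## Proof of Theorem 3

Put $\pi=2N/W\le1/32$ and $\epsilon=\frac1{32}\min\{1,\sqrt{W/(NT)}\}$. Declare each worker *good* independently with probability $\pi$. Given these types, all answers are independent. A good worker answers 2 with probability $1/4-\epsilon$, and any other worker does so with probability $1/4$. Otherwise the answer is 1.

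Making one member of a committee good lowers its expected entropy by

$$
\epsilon\,\mathbb E\left[h\Big(\frac{B+1}N\Big)-h\Big(\frac BN\Big)\right],
$$

where $B$ counts the other members who answer 2. We have $(B+1)/N\le1/3$ except with probability $e^{-\Omega(N)}$, and $h'\ge\log2$ on $(0,1/3]$. For large $N$, the decrease is therefore at least $\epsilon/(2N)$.

Fix a worker $w$, and let $n_w$ be the number of rounds in which it is hired. Let $P_1$ and $P_0$ be the laws of the transcript given that $w$ is good and is not good, respectively. Condition on the other types and apply the chain rule, and then use convexity of the divergence. This gives

$$
\mathrm{KL}(P_0\|P_1)\le10\epsilon^2\,\mathbb E_0n_w.
$$

The squared Hellinger distance is at most the divergence, so

$$
P_1(w\in S_t)\le2P_0(w\in S_t)+20\epsilon^2\,\mathbb E_0n_w .
$$

The law $P_0$ is at most twice the unconditional law. Multiplying by $\pi$ and summing over $w$, the expected number of good workers in $S_t$ is at most

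$$
\pi(4N+40\epsilon^2NT)\le\frac N4 .
$$

The number of good workers in the crowd is binomial with mean $2N$. For large $N$, the best committee thus contains at least $N/2$ good workers in expectation. Each round has expected regret at least $\frac\epsilon{2N}\cdot\frac N4=\epsilon/8$, which proves the theorem. □
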